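# A SHORT PROOF OF THE KARAFYLLIS–JIANG SMALL-GAIN THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the Small-Gain Theorem of Karafyllis and Jiang for systems with the weak semigroup property and the Boundedness-Implies-Continuation property. Under the original hypotheses we obtain robust forward completeness and the weighted Input-to-Output Stability (IOS) estimate, with the original weight and an explicit gain. The estimate is uniform in the initial time under the original boundedness conditions. The proof rests on one inequality for the sum of the tail suprema of the two loop signals. On an interval of length zero this inequality gives boundedness, and with the pigeonhole principle it gives convergence.

**Keywords:** Small-Gain Theorem, Input-to-Output Stability, Weak Semigroup Property.

## 1. Introduction

Small-gain theorems deduce the stability of a feedback loop from estimates for its components. Jiang, Teel and Praly [4] established the basic nonlinear result for Input-to-State Stability (ISS) and Input-to-Output Stability (IOS); see [9,10] for these notions and [3] for a survey. Karafyllis and Jiang [5, Theorem 3.1] extended it to abstract time-varying systems whose solutions can be restarted only at certain sampling times. Their theorem allows time-dependent weights, both on the input and inside the loop, and covers uniform as well as non-uniform stability. Its proof closes the loop once for boundedness, and again with a smaller margin for attractivity. It then appeals to two $\varepsilon$–$\delta$ characterizations of weighted IOS.

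The closest earlier argument is that of Ingalls and Sontag [2]. They iterate a contraction along a recursively chosen sequence of times, and then apply an $\varepsilon$–$\delta$ characterization. Additive estimates and loops of two systems are handled by further reductions. Later results include a vector theorem for estimates in maximum form [6] and a theorem for ISS networks [8]. The latter relies on a superposition theorem (see [1] for IOS versions of such theorems). As stated, the results in [2,6,8] do not cover the time-dependent loop weights of [5].

The aim of this paper is to prove the whole of Theorem 3.1 of [5] by an argument which

∗ uses the small-gain condition once, in a single inequality that yields both boundedness and convergence,

∗ needs no iterated gains, no upper limits over families of solutions and no characterization of IOS,

∗ treats the uniform and non-uniform cases together.

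The new ingredient is inequality (3.9) below, which bounds a non-increasing quantity in terms of its own decrease. Such a quantity cannot decrease much on each of many consecutive intervals, so it must become small.

The other ingredients are known. The pigeonhole observation just made is the finite convergence principle [11]. Restarting the estimates after proving boundedness goes back to [4], and the recursive waiting times follow [2]. Large inputs are discarded much as in [8, Lemma 3.7]. From [5] we take the second loop signal, the route to forward completeness and the idea of a decay bound in product form. No result of these papers is assumed.

Section 2 fixes the framework. Section 3 contains the theorem and its proof, Section 4 evaluates the gain in the linear case, and Section 5 concludes. One elementary lemma on real functions is proved in the Appendix.

**Notations**

∗ $\Re^+=[0,+\infty)$, and $K^+$ is the set of positive continuous functions on $\Re^+$.

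∗ $\mathcal N$ is the set of continuous non-decreasing functions $\Re^+\to\Re^+$ that vanish at $0$. Its strictly increasing members form $K$, and the unbounded members of $K$ form $K_\infty$.

∗ $KL$ is the set of continuous $\sigma:\Re^+\times\Re^+\to\Re^+$ such that each $\sigma(\cdot,t)$ is in $K$ and each $\sigma(s,\cdot)$ is non-increasing with limit $0$.

∗ All norms are written $\|\cdot\|$. Numbered items of [5] refer to its arXiv version.

## 2. Control Systems and Weighted Input-to-Output Stability

We recall the part of the framework of [5] that is needed. The remaining axioms imposed there, such as causality and continuity of the output map, will not be used.

**Definition 2.1:** A control system $\Sigma=(\mathcal X,\mathcal Y,M_U,M_D,\phi,\pi,H)$ with the **Boundedness-Implies-Continuation (BIC)** property has normed state and output spaces $\mathcal X,\mathcal Y$, a set $M_U$ of locally bounded inputs $u:\Re^+\to U$, where $U\ni0$ is a subset of a normed space, a set $M_D$ of disturbances, and an output map $H:\Re^+\times\mathcal X\times U\to\mathcal Y$.

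Each $(t_0,x_0,u,d)\in\Re^+\times\mathcal X\times M_U\times M_D$ determines a solution $x(t)=\phi(t,t_0,x_0,u,d)$ on a maximal interval $[t_0,t_{\max})$, with $x(t_0)=x_0$. It also determines a set of sampling times $\pi=\pi(t_0,x_0,u,d)\subseteq[t_0,+\infty)$ containing $t_0$. The following hold, with a constant $r>0$ that depends only on $\Sigma$:

(i) if $\xi\in\pi$ and $\xi\le t<t_{\max}$, then $\phi(t,\xi,x(\xi),u,d)$ is defined and equals $x(t)$;

(ii) if $t\ge t_0$ and $t+r<t_{\max}$, then $\pi\cap[t,t+r]\ne\emptyset$;

(iii) if $t_{\max}<+\infty$, then $x$ is unbounded on $[t_0,t_{\max})$.

Items (i) and (ii) come from the weak semigroup property, and (iii) is the BIC property.

**Definition 2.2:** $\Sigma$ is **robustly forward complete (RFC)** if $t_{\max}=+\infty$ for all data and, for all $R,h\ge0$, there is a common bound for $\|x(t)\|$ over $t_0\le h$, $t\in[t_0,t_0+h]$, $\|x_0\|\le R$, $\sup_\tau\|u(\tau)\|\le R$ and $d\in M_D$.

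The origin is a **robust equilibrium point** if $H(t,0,0)\equiv0$, the zero state and zero input produce the zero solution, and for every $h$ the supremum of $\|x(t)\|$ over the above data tends to $0$ as $R\to0$.

**Definition 2.3:** Let the origin be a robust equilibrium point. Then $\Sigma$ has the **Weighted IOS (WIOS)** property with gain $\gamma\in\mathcal N$ and weight $\delta\in K^+$ if it is RFC and there are $\sigma\in KL$, $\beta\in K^+$ such that all solutions satisfy

$$\|H(t,x(t),u(t))\|\le\sigma\big(\beta(t_0)\|x_0\|,t-t_0\big)+\sup_{t_0\le\tau\le t}\gamma\big(\delta(\tau)\|u(\tau)\|\big),\quad t\ge t_0. \tag{2.1}$$

When $\beta\equiv1$, the property is called **Uniform WIOS (UWIOS)**.

The next lemma serves only to write the dependence on the initial data in the form $\beta(t_0)\|x_0\|$. It is a variant of a known fact [7], and its proof is in the Appendix.

**Lemma 2.4:** *Let $F:\Re^+\times\Re^+\to\Re^+$ be continuous and non-decreasing in its second argument, with $F(\cdot,0)\equiv0$. Then there are $\zeta\in\mathcal N$ and $\lambda\in K^+$ such that $F(\kappa,s)\le\zeta(\lambda(\kappa)s)$ for all $\kappa,s\ge0$.*

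## 3. The Small-Gain Theorem and Its Proof

**Theorem 3.1 (Karafyllis and Jiang [5], with an explicit gain):** *Let $\Sigma$ be a control system with the BIC property. For $i=1,2$, let $V_i:\Re^+\times\mathcal X\times U\to\Re^+$, $L_i:\Re^+\times\mathcal X\to\Re^+$ and*

$$\sigma_i\in KL,\qquad \beta_i,\mu_i,c_i,\delta_i,\delta_i^u,q_i^u\in K^+,\qquad \gamma_i,\gamma_i^u,a_i,p_i,p_i^u\in\mathcal N$$

*satisfy the following hypotheses.*

**(H1), (H2)** *Along every solution, the functions $v_i(t):=V_i(t,x(t),u(t))$ are locally bounded on $[t_0,t_{\max})$. For $(i,j)=(1,2),(2,1)$ and all $t\in[t_0,t_{\max})$,*

$$v_i(t)\le\sigma_i\big(\beta_i(t_0)L_i(t_0,x_0),t-t_0\big)+\sup_{t_0\le\tau\le t}\gamma_i\big(\delta_i(\tau)v_j(\tau)\big)+\sup_{t_0\le\tau\le t}\gamma_i^u\big(\delta_i^u(\tau)\|u(\tau)\|\big), \tag{3.1}$$

$$\beta_i(t)L_i(t,x(t))\le\max\Big\{\mu_i(t-t_0),\,c_i(t_0),\,a_i(\|x_0\|),\sup_{t_0\le\tau\le t}p_i(v_j(\tau)),\sup_{t_0\le\tau\le t}p_i^u\big(q_i^u(\tau)\|u(\tau)\|\big)\Big\}. \tag{3.2}$$

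**(H3)** *For some $\rho\in K_\infty$ and $M>0$, with $g_i:=\gamma_i+\rho\circ\gamma_i$,*

$$\delta_1(t)\le M,\qquad g_1\big(\delta_1(t)\,g_2(\delta_2(\tau)s)\big)\le s\qquad\text{for all }s\ge0,\ 0\le\tau\le t. \tag{3.3}$$

**(H4)** *For some $a\in\mathcal N$ and all $(t,x,u)$,*

$$\|H(t,x,u)\|\le a\big(V_1(t,x,u)+\gamma_1(\delta_1(t)V_2(t,x,u))\big).$$

**(H5)** *For some $b\in\mathcal N$ and all $(t,x)$,*

$$\|x\|\le b\big(L_1(t,x)+L_2(t,x)\big),\qquad \max_i L_i(t,x)\le b(\|x\|).$$

*Define $\omega:=\max\{\gamma_1^u,\gamma_2^u,p_1^u,p_2^u\}$ and*

$$G(s):=g_1\big(M(s+\rho^{-1}(s))\big),\qquad \Gamma(s):=s+2\rho^{-1}(s+G(s)). \tag{3.4}$$

*Then $\Sigma$ is RFC, and (2.1) holds for some $\sigma\in KL$ and $\beta\in K^+$ with*

$$\gamma(s):=a\big(\Gamma(4\omega(s))\big),\qquad \delta:=\max\{\delta_1^u,\delta_2^u,q_1^u,q_2^u\}. \tag{3.5}$$

*If $\beta_1,\beta_2,c_1,c_2,\delta_2$ are bounded, one may take $\beta\equiv1$. Thus, under the standing assumption of Definition 2.3 that the origin is a robust equilibrium point, $\Sigma$ has the WIOS property, and in the bounded case the UWIOS property.*

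**Remark 3.2:**

(a) In [5] the robust equilibrium is presupposed by the definition of WIOS and by the lemmas used in the proof, although the theorem does not repeat it. It is listed explicitly in [6]. It does not follow from (H1)–(H5): take $\dot x=1$ with $H=V_i=0$, $L_i=|x|$, $\beta_i=1$, $\gamma_i=0$, $\mu_i(t)=1+2t$ and $a_i(s)=2s$. Our proof of RFC and (2.1) does not use it, nor does it use the normalizations $V_i(t,0,0)=L_i(t,0)=0$ of [5].

(b) If all $\gamma_i^u,p_i^u$ vanish, then $\gamma\equiv0$, in agreement with [5, Remark 3.6]. Unlike the gain constructed in [5], formula (3.5) involves neither $\sigma_i$ nor $p_i$.

**Proof of Theorem 3.1:** There are four steps. Step 1 proves the basic inequality, Step 2 derives boundedness and RFC, Step 3 derives convergence, and Step 4 combines the two bounds into (2.1).

Note that $\Gamma\in K_\infty$. Put $\sigma_0:=\max\{\sigma_1,\sigma_2\}$ and $S(\kappa,s):=\sigma_0(\kappa\, b(s),0)$. Fix a continuous non-decreasing function

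$$m\ge\max\{1,\beta_1,\beta_2,c_1,c_2,\delta_2\}.$$

Choose $m$ constant if these functions are bounded, and with $m(t)\ge t$ otherwise. In either case,

$$m(t_0)\le n\quad\Longrightarrow\quad\delta_2\le m(n+h)\ \text{ on }[t_0,t_0+h]. \tag{3.6}$$

A *segment* is the restriction of a solution to an interval $[t_0,T]$ with $T<t_{\max}$. For a segment and $t\in[t_0,T]$, define

$$I:=\sup_{t_0\le\tau\le T}\omega\big(\delta(\tau)\|u(\tau)\|\big),\qquad \ell(t):=\max_i\beta_i(t)L_i(t,x(t)),\qquad w(t):=\gamma_1(\delta_1(t)v_2(t)), \tag{3.7}$$

$$P(t):=\sup_{[t,T]}v_1,\qquad W(t):=\sup_{[t,T]}w,\qquad Z(t):=P(t)+W(t). \tag{3.8}$$

These quantities are finite by local boundedness, and $P,W,Z$ are non-increasing. On the segment, each input term in (3.1) and (3.2) is at most $I$.

<u>Step 1: The basic inequality.</u> We claim that for every segment, every $\xi\in\pi\cap[t_0,T]$ and every $\eta\in[\xi,T]$,

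$$\boxed{\,Z(\eta)\le\Gamma\Big(I+\sigma_0(\ell(\xi),\eta-\xi)+Z(\xi)-Z(\eta)\Big).\,} \tag{3.9}$$

Write $e:=I+\sigma_0(\ell(\xi),\eta-\xi)$ and $\Delta:=Z(\xi)-Z(\eta)\ge0$. Let $t\in[\eta,T]$, and let $\tau$ maximize $\delta_2$ on $[\xi,t]$. By Definition 2.1(i), we may apply (3.1) with initial time $\xi$. This gives

$$v_1(t)\le e+W(\xi),\qquad v_2(t)\le e+z,\quad\text{where }z:=\gamma_2(\delta_2(\tau)P(\xi)).$$

If $e\le\rho(z)$, then $v_2(t)\le g_2(\delta_2(\tau)P(\xi))$. Otherwise $v_2(t)\le e+\rho^{-1}(e)$. In both cases (3.3) yields

$$w(t)+\rho(w(t))=g_1(\delta_1(t)v_2(t))\le P(\xi)+G(e).$$

Taking suprema over $t\in[\eta,T]$, we get

$$P(\eta)\le W(\xi)+e,\qquad W(\eta)+\rho(W(\eta))\le P(\xi)+G(e).$$

Adding these two inequalities gives $\rho(W(\eta))\le e+\Delta+G(e)$. The first of them, together with $W(\xi)\le W(\eta)+\Delta$, now gives

$$Z(\eta)\le e+\Delta+2W(\eta)\le\Gamma(e+\Delta),$$

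which is (3.9).

<u>Step 2: Boundedness.</u> Take $\xi=\eta=t_0$ in (3.9). Since $\ell(t_0)\le m(t_0)\,b(\|x_0\|)$ by (H5), every segment satisfies

$$Z(T)\le Z(t_0)\le\Gamma\big(I+S(m(t_0),\|x_0\|)\big). \tag{3.10}$$

For an integer $n\ge1$, call a segment *$n$-bounded* if $m(t_0)$, $\|x_0\|$ and $I$ are all at most $n$. On such a segment,

$$v_1\le Z(t_0)\le C_n:=\Gamma(n+S(n,n)).$$

Let $h\ge0$. On the part of the segment where $t\le t_0+h$, (3.1) and (3.6) give $v_2\le n+S(n,n)+\gamma_2(m(n+h)C_n)$. Every term on the right of (3.2) is therefore bounded there in terms of $n$ and $h$ alone. Hence there is a constant $\Lambda(n,h)$ such that all $n$-bounded segments satisfy

$$\ell(t)\le\Lambda(n,h)\qquad\text{for }t_0\le t\le\min\{T,t_0+h\}. \tag{3.11}$$

Now suppose that $t_0\le h$, $\|x_0\|\le R$ and $\|u\|\le R$ on $[0,2h]$. Fix an integer $n\ge\max\{m(h),R,\omega(R\max_{[0,2h]}\delta)\}$. Every segment with these data and $T\le t_0+h$ is $n$-bounded, so (H5) and (3.11) give

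$$\|x(T)\|\le b\big(2\Lambda(n,h)/\beta_*\big),\qquad \beta_*:=\min_i\min_{[0,2h]}\beta_i>0.$$

If some solution had $t_{\max}<+\infty$, this bound with $h=t_{\max}$ and $R$ large enough would contradict Definition 2.1(iii). So all solutions are global, and the same bound is the RFC property.

<u>Step 3: Convergence.</u> We claim that for each $n$ there is $\theta_n$ such that every $n$-bounded segment with $T-t_0\ge\theta_n$ satisfies

$$Z(T)\le\Gamma(I+1/n). \tag{3.12}$$

Set $h_0:=0$, and choose $h_{k+1}\ge h_k+r$ successively so large that

$$\sigma_0\big(\Lambda(n,h_k+r),\,h_{k+1}-h_k-r\big)\le\frac1{2n}.$$

Fix an integer $J\ge2nC_n$ and put $\theta_n:=h_J$. None of these choices depends on the segment.

Consider an $n$-bounded segment with $T-t_0\ge\theta_n$. The $J$ numbers $Z(t_0+h_k)-Z(t_0+h_{k+1})$, $0\le k<J$, have sum at most $C_n$. One of them is therefore at most $1/(2n)$. For that $k$, let $\eta:=t_0+h_{k+1}$, and use Definition 2.1(ii) to pick $\xi\in\pi\cap[t_0+h_k,\,t_0+h_k+r]$. By the monotonicity of $Z$ and by (3.11),

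$$Z(\xi)-Z(\eta)\le\frac1{2n},\qquad \sigma_0(\ell(\xi),\eta-\xi)\le\frac1{2n}.$$

Since $Z(T)\le Z(\eta)$, inequality (3.9) gives (3.12).

<u>Step 4: The $KL$ estimate.</u> For an arbitrary segment, write $\kappa:=m(t_0)$, $s:=\|x_0\|$, $S:=S(\kappa,s)$ and

$$E:=\max\{0,\ \Gamma^{-1}(Z(T))-2I\},\qquad F(\kappa,s):=\sqrt S+(\kappa+s+S)\,S.$$

By (3.10), $E\le\max\{0,S-I\}$. In particular $E\le S\le F(\kappa,s)$, because $\kappa\ge1$. Moreover,

$$T-t_0\ge\theta_n\quad\Longrightarrow\quad E\le F(\kappa,s)/\sqrt n. \tag{3.13}$$

Indeed, if $I\ge S$, then $E=0$. If $\kappa+s+S\ge n$, then $E\le S\le F(\kappa,s)/n$. In the remaining case the segment is $n$-bounded, and (3.12) gives $E\le\min\{S,1/n\}\le\sqrt{S/n}$.

By enlarging the $\theta_n$, we may assume that they increase strictly to $+\infty$. Let $\nu$ be the piecewise affine function with $\nu(0)=1$ and $\nu(\theta_{n+1})=1/\sqrt n$ for $n\ge1$. It is non-increasing, tends to $0$, equals $1$ on $[0,\theta_2]$, and is at least $1/\sqrt n$ on $[\theta_n,\theta_{n+1}]$. Let $\zeta,\lambda$ be given by Lemma 2.4 for $F$, and put $\beta:=\lambda\circ m\in K^+$. Then every segment satisfies

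$$E\le\nu(T-t_0)\,F(\kappa,s)\le\nu(T-t_0)\,\zeta\big(\beta(t_0)\|x_0\|\big).$$

Finally, $Z(T)=v_1(T)+w(T)$, so (H4) gives

$$\|H(T,x(T),u(T))\|\le a(Z(T))\le a(\Gamma(E+2I))\le a(\Gamma(2E))+a(\Gamma(4I)).$$

By continuity and monotonicity, the last term equals $\sup_{t_0\le\tau\le T}\gamma(\delta(\tau)\|u(\tau)\|)$. As $T\ge t_0$ is arbitrary, (2.1) holds with the $KL$ function

$$\sigma(y,t):=a\big(\Gamma(2\nu(t)\zeta(y))\big)+y\exp(-t).$$

If $\beta_1,\beta_2,c_1,c_2,\delta_2$ are bounded, then $m$ is constant. Hence $\beta$ is constant and can be absorbed into $\sigma$. ◁

**Remark 3.3:** Steps 1–3 do the work of the chain (3.16)–(3.48) in [5]. Step 4 and Lemma 2.4 replace Lemmas 2.16 and 2.17 of [5], their proofs (A5)–(A27), and the external lemma quoted in those proofs. Two choices account for most of the saving. First, the terminal time is frozen, so the input enters as one number and is separated from the initial data only at the end. Second, the two loop inequalities are added rather than substituted into each other, so no contraction has to be constructed.

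## 4. Application to Systems with Linear Gains

Assume that $\Sigma$ has the BIC property and satisfies (H1), (H2), (H4) and (H5) with $\delta_1\equiv\delta_2\equiv1$ and $\gamma_i(s)=K_is$, where $K_1K_2<1$. Choose $\varepsilon>0$ with $(1+\varepsilon)^2K_1K_2\le1$. Then (H3) holds with $M=1$ and $\rho(s)=\varepsilon s$, and (3.4) becomes

$$\Gamma(s)=As,\qquad A:=1+\frac2\varepsilon+\frac{2K_1(1+\varepsilon)^2}{\varepsilon^2}.$$

If also $a(s)\le K_as$ and $\omega(s)\le K_us$, then (2.1) holds with the linear gain $4AK_aK_u\,s$. This requires no growth restriction on the transient bounds $\sigma_i$ or on the functions $p_i$.

## 5. Conclusions

The Small-Gain Theorem of [5] follows from inequality (3.9) and the pigeonhole principle, under its original hypotheses and with its original weight. The weak semigroup property is used only to restart the estimates at a sampling time within distance $r$ of a prescribed time. The uniform statement is the case in which the majorant $m$ is constant.

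## Appendix

**Proof of Lemma 2.4:** For each integer $k\ge1$, uniform continuity on compact sets gives $\varepsilon_k>0$ such that $F\le1/k$ on $[k-1,k]\times[0,\varepsilon_k]$. Choose a piecewise affine $\lambda\in K^+$ with $\lambda\ge k/\varepsilon_k$ on $[k-1,k]$ for every $k$. Define

$$\zeta(y):=\sup_{\kappa\ge0}F\big(\kappa,y/\lambda(\kappa)\big),\qquad \zeta_k(y):=\max_{0\le\kappa\le k}F\big(\kappa,y/\lambda(\kappa)\big).$$

Each $\zeta_k$ belongs to $\mathcal N$. If $y\le k<\kappa$, then $\kappa\in[j-1,j]$ for some $j>k$, so $y/\lambda(\kappa)\le\varepsilon_j$ and $F(\kappa,y/\lambda(\kappa))\le1/k$. Thus $\zeta_k\le\zeta\le\zeta_k+1/k$ on $[0,k]$. It follows that $\zeta$ is finite and is the locally uniform limit of the $\zeta_k$, so $\zeta\in\mathcal N$. Setting $y=\lambda(\kappa)s$ in the definition of $\zeta$ gives $F(\kappa,s)\le\zeta(\lambda(\kappa)s)$. ◁
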